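# DELETE-$d$ CROSS VALIDATION VIA THE NORMAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

Zhang (1993) showed that, for variable selection in linear regression, cross validation that deletes a fixed fraction of the sample behaves asymptotically like a final prediction error (FPE) criterion. We give a short, self-contained proof. The normal equations and the variance of a sample total yield one deterministic expansion of the criterion, which covers correct and underfitted models together. We also observe that the original design condition can hold only for a single covariate, and we extend the proof to a weaker condition that can hold in every dimension.

**1. Introduction.** Multifold cross validation (MCV), which goes back to Geisser (1975), assesses a model by withholding $d$ of the $n$ observations and predicting them from the others. Stone (1977) connected the case $d=1$ with Akaike's criterion. For linear regression with $d/n\to\lambda$, Theorem 1 of Zhang (1993) says that MCV in effect adds to the residual sum of squares a penalty of $\alpha\sigma^2$ per covariate, where

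$$\alpha=\frac{2-\lambda}{1-\lambda}.$$

Our purpose is to prove this theorem more simply.

The original proof uses the Sherman–Morrison–Woodbury formula, expands the inverse of a $d\times d$ matrix, and averages several quadratic forms in the projections attached to the deleted sets. The closest other work is that of Shao (1993, 1997), who studies delete-$d$ cross validation chiefly when $d/n\to1$. Shao also starts from the $d\times d$ deletion formula, and by counting pairs he reaches a leverage-weighted sum of squared residuals. We use the same sum, but obtain it directly from the $k$ normal equations of a model with $k$ covariates. Exact formulas for cross validation in density estimation are given by Celisse (2014) and Arlot and Lerasle (2016), and likelihood versions of MCV are studied by Vidoni (2015).

The model is

$$Y=f+\varepsilon,\qquad f=X\beta,\qquad \beta=(\beta_1,\ldots,\beta_{k_0},0,\ldots,0)^t,$$

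where $X$ is a nonrandom $n\times K$ matrix and the $\varepsilon_i$ are iid with mean $0$ and finite variance $\sigma^2$. The dimension $K$, the vector $\beta$ and the error distribution do not vary with $n$. Write $X_k$ for the first $k$ columns of $X$, $P_k$ for the orthogonal projection onto their span, and $P_k^\perp=I-P_k$.

The letter $s$ always denotes a subset of $\{1,\ldots,n\}$ of size $d$, and $\operatorname{ave}_s$ is the average over all such subsets. Let $Y_s$ and $X_{s,k}$ consist of the rows of $Y$ and $X_k$ indexed by $s$. Let $\hat\beta_{(-s),k}$ be the least squares estimate computed from the remaining rows. The criterion is

$$\mathrm{MCV}_k=d^{-1}\operatorname{ave}_s\|Y_s-X_{s,k}\hat\beta_{(-s),k}\|^2. \tag{1.1}$$

Section 2 contains the whole proof of Zhang's theorem. Section 3 examines and weakens the design condition. Section 4 compares the argument with the earlier ones.

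**2. Basic results.** The hypotheses are those of Zhang (1993).

ASSUMPTION A. $d/n\to\lambda$, where $0<\lambda<1$.

ASSUMPTION B. For each $k\le K$, $\max_s\|d^{-1}X_{s,k}^tX_{s,k}-V_k\|\to0$ for a positive definite matrix $V_k$.

ASSUMPTION C. For each $k<k_0$, $b_k=\liminf n^{-1}f^tP_k^\perp f$ is positive, and $n^{-1}f^tP_kf\to0$.

ASSUMPTION D. For each $k\le K$, the largest diagonal entry of $P_k$ tends to $0$.

The restriction $\lambda<1$ is implicit in the original, whose conclusion divides by $1-\lambda$. Of Assumption C we need only the definition of $b_k$.

Averaging Assumption B over $s$ gives $n^{-1}X_k^tX_k\to V_k$. In particular, $X$ has full rank for large $n$. Moreover, $n^{-1}f^tP_k^\perp f$ is a continuous function of the positive definite matrix $n^{-1}X^tX$, so the lower limit $b_k$ is a finite limit.

Fix $k$ and let $q_1^t,\ldots,q_n^t$ be the rows of $Q=X_k(X_k^tX_k)^{-1/2}$. Then $Q^tQ=I$ and $QQ^t=P_k$. The diagonal entries of $P_k$ are $h_i=\|q_i\|^2$, and they sum to $k$. Put $h=\max_ih_i$. The residual vector $e=P_k^\perp Y$ satisfies $\sum_ie_iq_i=0$. Define

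$$u_s=\sum_{i\in s}e_iq_i,\qquad T_s=\sum_{i\notin s}q_iq_i^t,\qquad L=\sum_{i=1}^nh_ie_i^2 .$$

By Assumptions A and B, uniformly in $s$,

$$T_s=I-(X_k^tX_k)^{-1/2}X_{s,k}^tX_{s,k}(X_k^tX_k)^{-1/2}\to(1-\lambda)I. \tag{2.1}$$

We need two identities. The first evaluates a single term of (1.1).

LEMMA 1. *If $T_s$ is invertible, then*

$$\|Y_s-X_{s,k}\hat\beta_{(-s),k}\|^2=\sum_{i\in s}e_i^2+u_s^t(T_s^{-1}+T_s^{-2})u_s .$$

PROOF. Since $Q$ and $X_k$ have the same column space, $Y-X_k\hat\beta_{(-s),k}=e+Q\delta$ for some $\delta\in\mathbb R^k$. The normal equations $\sum_{i\notin s}q_i(e_i+q_i^t\delta)=0$ say that $T_s\delta=u_s$. Hence

$$\sum_{i\in s}(e_i+q_i^t\delta)^2=\sum_{i\in s}e_i^2+2u_s^t\delta+\delta^t(I-T_s)\delta=\sum_{i\in s}e_i^2+u_s^t\delta+\delta^t\delta .$$

Now substitute $\delta=T_s^{-1}u_s$. □

The second is the variance formula of simple random sampling [see Cochran (1977)].

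LEMMA 2. *If vectors $a_1,\ldots,a_n$ in a Euclidean space sum to zero, then*

$$\operatorname{ave}_s\Big\|\sum_{i\in s}a_i\Big\|^2=\frac dn\cdot\frac{n-d}{n-1}\sum_{i=1}^n\|a_i\|^2 .$$

PROOF. The left side equals $\frac dn\sum_i\|a_i\|^2+\frac{d(d-1)}{n(n-1)}\sum_{i\ne j}\langle a_i,a_j\rangle$, and the last sum is $-\sum_i\|a_i\|^2$. □

THEOREM 1 [Zhang (1993)]. *Under Assumptions A to D,*

$$\mathrm{MCV}_k=\begin{cases}n^{-1}\varepsilon^tP_k^\perp\varepsilon+\dfrac{2-\lambda}{1-\lambda}\cdot\dfrac{k\sigma^2}{n}+o_p(n^{-1}),&k\ge k_0,\\[2mm] n^{-1}\varepsilon^t\varepsilon+b_k+o_p(1),&k<k_0.\end{cases}$$

PROOF. Average Lemma 1 over $s$ and multiply by $n/d$:

$$n\,\mathrm{MCV}_k=\|e\|^2+\frac nd\operatorname{ave}_s u_s^t(T_s^{-1}+T_s^{-2})u_s. \tag{2.2}$$

By (2.1), the eigenvalues of $T_s^{-1}+T_s^{-2}$ tend to $(1-\lambda)^{-1}+(1-\lambda)^{-2}=\alpha/(1-\lambda)$, uniformly in $s$. Lemma 2 with $a_i=e_iq_i$ gives $(n/d)\operatorname{ave}_s\|u_s\|^2=(1-\lambda+o(1))L$. Therefore, uniformly in $Y$,

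$$n\,\mathrm{MCV}_k=\|e\|^2+(\alpha+o(1))L. \tag{2.3}$$

It remains to evaluate $\|e\|^2$ and $L$. Note that $\mathbf E\|P_k\varepsilon\|^2=k\sigma^2$.

If $k<k_0$, then $\varepsilon^tP_k^\perp f$ has mean zero and variance $\sigma^2f^tP_k^\perp f=O(n)$, so

$$\|e\|^2=\varepsilon^t\varepsilon-\|P_k\varepsilon\|^2+2\varepsilon^tP_k^\perp f+f^tP_k^\perp f=\varepsilon^t\varepsilon+nb_k+o_p(n).$$

Since $L\le h\|e\|^2=o_p(n)$, this case follows from (2.3).

If $k\ge k_0$, then $e=\varepsilon-P_k\varepsilon$ and $\|e\|^2=\varepsilon^tP_k^\perp\varepsilon$. By the triangle inequality,

$$\Big|L^{1/2}-\Big(\sum_ih_i\varepsilon_i^2\Big)^{1/2}\Big|\le h^{1/2}\|P_k\varepsilon\|=o_p(1).$$

Finally, $\sum_ih_i\varepsilon_i^2\to k\sigma^2$ in probability, by the usual proof of the weak law of large numbers. Indeed, the characteristic function $\psi$ of $\varepsilon_1^2-\sigma^2$ satisfies $\psi(\theta)=1+o(\theta)$ as $\theta\to0$. Since $h\to0$, for each fixed $\theta$ we have

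$$\Big|\prod_i\psi(\theta h_i)-1\Big|\le\sum_i|\psi(\theta h_i)-1|=o\Big(\sum_ih_i\Big)=o(1).$$

Thus $L=k\sigma^2+o_p(1)$, and (2.3) completes the proof. □

**3. The design condition.** Assumption B constrains every subset of size $d$, including those chosen by looking at the covariates. This makes it much more restrictive than it appears.

THEOREM 2. *Assumptions A and B can hold together only if $K=1$.*

PROOF. Let $x_i^t$ be the $i$th row of $X$. Fix one entry of the matrices $x_ix_i^t-V_K$, arrange its $n$ values as $a_1\ge\cdots\ge a_n$, and let $\mu$ be their median. Put $m=\min(d,n-d)$. The sum of the $d$ largest values minus the sum of the $d$ smallest is $\sum_{j\le m}(a_j-a_{n+1-j})$, which is $o(n)$ by Assumption B. The differences $a_j-a_{n+1-j}$ are nonnegative and nonincreasing for $j\le n/2$, so

$$\sum_i|a_i-\mu|=\sum_{j\le n/2}(a_j-a_{n+1-j})\le\frac n{2m}\sum_{j\le m}(a_j-a_{n+1-j})=o(n).$$

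As $\sum_ia_i=o(n)$, it follows that $\mu\to0$ and $\sum_i|a_i|=o(n)$. This holds for every entry, whence $\min_i\|x_ix_i^t-V_K\|\to0$. The positive definite matrix $V_K$ is thus a limit of matrices of rank at most one. □

Section 2 makes no use of this degeneracy, and its argument carries over to the following condition.

ASSUMPTION B′. There is a $c>0$ such that, for all large $n$, $X$ has full rank and $\sum_{i\notin s}x_ix_i^t\ge cX^tX$ for every $s$, in the positive semidefinite order.

By (2.1), Assumptions A and B imply Assumption B′. Under Assumption A, both B′ and D hold for polynomial regression, $x_i^t=(1,i/n,\ldots,(i/n)^{K-1})$, whatever the value of $K$.

To see this, put $g=\lfloor(n-d)/K\rfloor$ and sort the indices outside $s$. For each $j\le g$, group together those of rank $j,j+g,\ldots,j+(K-1)g$. The points $i/n$ in one group are at least $g/n$ apart. Their Vandermonde matrix has bounded entries and determinant bounded away from zero, so its least singular value is bounded away from zero. Summing over the $g$ groups gives $\sum_{i\notin s}x_ix_i^t\ge c'nI$ for some $c'>0$. Since $\|x_i\|^2\le K$, we also have $X^tX\le KnI$ and $h\le K/(c'n)$.

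THEOREM 3. *Under Assumptions A, B′ and D, the expansion of Theorem 1 holds for every $k\ge k_0$, and for every $k<k_0$ such that $n^{-1}f^tP_k^\perp f$ has a finite limit $b_k$.*

PROOF. Apply Lemma 2 to the matrices $a_i=q_iq_i^t-I/n$ with the Frobenius norm. Centering does not increase a sum of squares, so

$$\operatorname{ave}_s\|T_s-(1-d/n)I\|_F^2\le\sum_i\|q_iq_i^t\|_F^2=\sum_ih_i^2\le kh\to0 .$$

Thus (2.1) holds in probability when $s$ is drawn uniformly. Let $\eta_s$ be the operator norm of $T_s^{-1}+T_s^{-2}-\alpha(1-\lambda)^{-1}I$. Taking leading $k\times k$ blocks in Assumption B′ gives $T_s\ge cI$. Hence the $\eta_s$ are uniformly bounded, and $\operatorname{ave}_s\eta_s\to0$ by bounded convergence. By (2.2) and Lemma 2, equation (2.3) holds with an additional term $R$, where

$$|R|\le\frac nd\operatorname{ave}_s\eta_s\|u_s\|^2 .$$

Write $u_s=Q^tD_se$, where $D_s$ is the coordinate projection onto $s$. If $k<k_0$, then $\|u_s\|^2\le\|e\|^2=O_p(n)$, so $R=o_p(n)$. If $k\ge k_0$, then

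$$\mathbf E\|u_s\|^2=\sigma^2\|Q^tD_sP_k^\perp\|_F^2\le k\sigma^2,$$

and $\mathbf E|R|\to0$ because $\eta_s$ does not depend on $Y$. The evaluation of $\|e\|^2$ and $L$ in the proof of Theorem 1 is unchanged. □

**4. Discussion.** The simplification comes from expanding about the full-sample fit in $k$ dimensions. The cost of refitting then depends on the response only through $u_s$, a sample total from a population that sums to zero. Its mean square over the splits is known exactly, whether or not the model is correct.

This removes the Woodbury formula, the projections attached to the deleted sets and the expansion of a $d\times d$ inverse, which appear in both Zhang (1993) and Shao (1993). One use of the sampling identity replaces Zhang's two asymptotic averaging lemmas. Underfitted models need no separate analysis of the splits, and the condition $n^{-1}f^tP_kf\to0$ is not used.

The individual tools are classical. Lemma 1 belongs to the case-deletion algebra of regression diagnostics, where $\|\delta\|^2$ is the numerator of Cook's distance; see Cook and Weisberg (1982) and, for related identities, Baade (2018). Weak laws for weighted sums are treated in general by Pruitt (1966).

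Assumption B′ cannot be replaced by convergence of $n^{-1}X^tX$, even if every deleted fit exists. Take $K=k_0=1$ and standard normal errors, with $x_i=1$ for $i\le d$ and $x_i=2^{-n}$ for $i>d$. Then $n^{-1}X^tX\to\lambda$ and $h\le1/d$. For $s=\{1,\ldots,d\}$, the mean of the $d$ prediction errors is centered normal with variance at least $4^n/n$. There are at most $2^n$ splits, so $\mathrm{MCV}_1\ge 2^nZ_n^2/n$ with $Z_n$ standard normal. A single poorly conditioned split therefore sends the criterion to infinity in probability.
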